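# The Price of Truncating a Log-Log Plot at Its First Empty Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power law is often fitted by cutting the log-log plot of the counts before its first empty cell. The cut discards a vanishing fraction of the sample, and we ask how much information goes with it. We consider independent samples of known size $n$ from laws $cx^{-\beta}e^{h(x)}$, where $\beta$ lies in a compact subinterval of $(1,\infty)$ and $|h|$ is bounded by a given function $\varepsilon$ decreasing to zero. The truncated plot is shown to be asymptotically sufficient if and only if $\varepsilon(x)\sqrt{x\log x}\to0$. For $\varepsilon(x)=Ax^{-\rho}$ with $0<\rho\le1/2$, we find the asymptotic minimax error in estimating $\beta$ from the truncated plot, constant included; it is of larger order than the full-sample error. For $0<\rho<1$, we give a law on which least squares on the log counts is slower still. This holds simultaneously for all windows of at least a fixed logarithmic width within the truncated plot and all weights with a fixed bound on their logarithmic slope. Replacing logarithms of counts by harmonic numbers removes this second loss of rate.

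## 1. Introduction

The degrees of a large graph are commonly summarized by the slope of a log-log plot. In the usual idealization they form an independent sample $X_1,\dots,X_n$ from a law $f$ on the positive integers, and one plots $\log H_n(x)$ against $\log x$, where

$$H_n(x)=\sum_{i=1}^n 1[X_i=x].$$

The plot is first interrupted at $M_n=\min\{x\ge1:H_n(x)=0\}$. We call

$$\Pi_n=(H_n(1),\dots,H_n(M_n-1))$$

the *truncated plot*. The sample size is taken as known, so $\Pi_n$ also tells us how many observations were cut off.

For the zeta law $f(x)=cx^{-\beta}$, it is proved in [Abramson and Berg 09] that $\Pr[M_n>y_n]\to1$ whenever $y_ne^{-ncy_n^{-\beta}}\to0$. Those authors conclude that a nonwasteful truncation is available, and they propose a weighted regression on the retained points. They also point out that real plots bend on the left, in a "hook," and that the fit should withstand this. Our purpose is to determine how far that program can be carried, by their regression or by any other use of $\Pi_n$.

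We model the hook as follows. Fix an interval $B=[\beta_1,\beta_2]$ with $1<\beta_1<\beta_2<\infty$, and a nonincreasing function $\varepsilon(x)\ge0$ tending to $0$. Let $\mathcal F$ be the class of probability mass functions

$$f(x)=cx^{-\beta}e^{h(x)},\qquad \beta\in B,\quad c>0,\quad |h(x)|\le\varepsilon(x)\quad(x=1,2,\dots).$$

Both $\beta$ and $c$ are determined by $f$. The choice $\varepsilon(x)=Ax^{-\rho}$ gives a discrete version of the class in [Hall and Welsh 84], where the best rate for estimating $\beta$ is $n^{-\rho/(2\rho+\beta-1)}$. Small values of $\rho$ arise easily: a mixture of zeta laws with exponents $\beta$ and $\beta+\rho$ has a hook of this order.

The main theorem, in Section 3, says that the whole sample can be simulated from $\Pi_n$ with vanishing total variation error exactly when $\varepsilon(x)\sqrt{x\log x}\to0$. For power hooks the dividing line is therefore $\rho=1/2$, whatever the value of $\beta$. Section 4 gives the exact asymptotic price of truncation when $\rho\le1/2$. Section 5 shows that regression on log counts meets an earlier obstacle, at $\rho=1$. Within a broad class of windows and weights, even a user who knows $\beta$ cannot avoid it by choosing well. Section 6 gives regressions that attain these rates. It also shows that, under the zeta law with $\beta\le2$, the growth condition above admits truncation points at which the weighted regression is not $\sqrt n$-consistent.

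The bias of log-log regression has been documented by simulation in [Goldstein et al. 04, Bauke 07, Clauset et al. 09]. Lower bounds for the tail index from a complete sample are refined in [Drees 01, Novak 14], and estimators for discrete tails are studied in [Bertail et al. 24]. Tails cut at an externally given level are the subject of [Chakrabarty and Samorodnitsky 12]. We know of no earlier lower bound for inference from a plot stopped at its first empty cell. Our results concern independent samples only.

## 2. Location of the Truncation Point and Accuracy of the Tail Counts

For $f\in\mathcal F$, write

$$\alpha=\beta-1,\qquad \lambda_x=nf(x),\qquad m=m_n(f)=\left(\frac{\beta cn}{\log n}\right)^{1/\beta},\qquad N=m\log n.$$

Unless a particular law has been fixed, constants $C$ and the symbols $O,o,O_P,o_P,\asymp$ are uniform over $\mathcal F$. Since $|\log(c\zeta(\beta))|\le\varepsilon(1)$, we have $c\asymp1$ and $\log m\asymp\log n$. Also,

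$$\lambda_x=\beta^{-1}(m/x)^\beta e^{h(x)}\log n. \tag{2.1}$$

The next lemma is a routine occupancy calculation. Its formula was obtained heuristically for networks in [Krapivsky and Redner 13].

**Lemma 2.1.** *We have $M_n/m=1+o_P(1)$.*

*Proof.* Fix $0<\eta<1$. Treating $x<\sqrt m$ and $x\ge\sqrt m$ separately in (2.1), we get, for large $n$,

$$\lambda_x\ge(1+\eta)\beta^{-1}\log n\qquad(x\le(1-\eta)m). \tag{2.2}$$

Hence $\Pr[M_n\le(1-\eta)m]\le mn^{-(1+\eta)/\beta}\to0$.

For large $n$, each cell between $(1+\eta)m$ and $(1+2\eta)m$ is empty with probability $(1-f(x))^n\ge n^{-(1-\eta/3)/\beta}$. The expected number of empty cells in this range thus tends to infinity. Their indicators are negatively correlated, because $(1-p-q)^n\le(1-p)^n(1-q)^n$. Chebyshev's inequality finishes the proof. □

We shall need a pilot estimate. Let $\beta^\circ$ be the point of $B$ nearest to $\log(n/\log n)/\log M_n$. Here and below, an estimate whose formula is undefined is set equal to $\beta_1$. On the event

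$$E_n=\{m/2\le M_n\le2m\},$$

whose probability tends to $1$, we have

$$|\beta^\circ-\beta|\le C/\log n. \tag{2.3}$$

Next put $T_n(x)=n-\sum_{z<x}H_n(z)$ and $\bar F(x)=\sum_{z\ge x}f(z)$. The tail counts $T_n(x)$ with $x\le M_n$ can be read from $\Pi_n$. Given the counts below $x$, the variable $T_n(x+1)$ is binomial with parameters $T_n(x)$ and $\bar F(x+1)/\bar F(x)$. So $T_n(x)/(n\bar F(x))$ is a martingale in $x$, and Doob's inequality gives

$$\mathrm E\,D(y)^2\le\frac{Cy^\alpha}{n}\le\frac{C(y/m)^\alpha}{N},\qquad\text{where } D(y)=\max_{x\le y}\left|\frac{T_n(x)}{n\bar F(x)}-1\right|. \tag{2.4}$$

Comparison with an integral gives

$$\bar F(x)=\frac c\alpha x^{-\alpha}\exp\{O(\varepsilon(x)+1/x)\}.$$

In particular, the number $T_n(M_n)$ of discarded observations is at most $CN$ with probability tending to $1$. Moreover, the ratio estimate $\check\beta(l)=1+\log_2\big(T_n(l)/T_n(2l)\big)$ satisfies

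$$|\check\beta(l)-\beta|\le C\big(\varepsilon(l)+1/l+D(2l)\big)\qquad\text{whenever }D(2l)\le1/2. \tag{2.5}$$

Finally, if two laws agree on $\{1,\dots,y\}$, they give the same joint distribution to the first $y$ counts. Consequently,

$$\text{their distributions of }\Pi_n\text{ are within }\Pr[M_n>y]\text{ in total variation.} \tag{2.6}$$

Total variation is normalized to lie in $[0,1]$.

## 3. The Main Theorem

A *reconstruction* is a randomized rule, not depending on $f$, that turns $\Pi_n$ into a sequence of $n$ positive integers. Define

$$\delta_n=\inf_{\text{reconstructions}}\ \sup_{f\in\mathcal F}\ \big\|\text{law of the output under }f-f^{\otimes n}\big\|_{\mathrm{TV}}.$$

This is the deficiency of the truncated plot relative to the sample, in the sense of [Le Cam 64]. We call the truncated plot *asymptotically sufficient* if $\delta_n\to0$.

**Theorem 3.1.** *We have $\delta_n\to0$ if and only if*

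$$\varepsilon(x)\sqrt{x\log x}\longrightarrow0\qquad\text{as }x\to\infty. \tag{3.1}$$

*If instead $\varepsilon(x)\sqrt{x\log x}\to\infty$, then $\delta_n\to1$.*

**Remark 3.2.** (a) Under (3.1), truncation is nonwasteful in a strong sense. For losses with values in $[0,1]$, the risk of any procedure based on the sample is matched to within $o(1)$, uniformly on $\mathcal F$, by a procedure based on $\Pi_n$.

(b) For $\varepsilon(x)=Ax^{-\rho}$ with $A,\rho>0$, the limit of $\delta_n$ is $0$ if $\rho>1/2$ and $1$ if $\rho\le1/2$. The boundary case is decided by the logarithm in the occupancy problem.

*Proof.* Assume (3.1) first. We replace the discarded observations by draws from a fitted power tail. The Hellinger approximation used for this is familiar in extreme value theory [Reiss 89].

Let $f^{(y)}$ be $f$ conditioned on $\{x>y\}$, and let $q_b^{(y)}$ be the law on $\{x>y\}$ proportional to $x^{-b}$. Write $d(p,q)=\|\sqrt p-\sqrt q\|_2$. The ratio $f^{(y)}/q^{(y)}_\beta$ lies between $e^{-2\varepsilon(y)}$ and $e^{2\varepsilon(y)}$. Also, for $b\in B$ and $X\sim q_b^{(y)}$,

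$$\Big\|\partial_b\sqrt{q_b^{(y)}}\Big\|_2^2=\tfrac14\operatorname{var}(\log X)\le\tfrac14\mathrm E\log^2(X/y)\le C.$$

Therefore

$$d\big(f^{(y)},q_b^{(y)}\big)\le C\big(\varepsilon(y)+|b-\beta|\big)\qquad(b\in B,\ y\ge1). \tag{3.2}$$

Fix $L\ge2$, put $l=\lfloor M_n/L\rfloor$, and let $\hat\beta$ be the point of $B$ nearest to $\check\beta(l)$. This is a function of $\Pi_n$. The reconstruction takes the values recorded in $\Pi_n$, adds $R=T_n(M_n)$ independent draws from $q^{(M_n)}_{\hat\beta}$, and lists the result in uniformly random order.

Specifying $\Pi_n$ amounts to specifying the counts in cells $1,\dots,M_n$. Conditionally on $\Pi_n$, the true sample thus has the same description, with $f^{(M_n)}$ in place of $q^{(M_n)}_{\hat\beta}$. The total variation distance between $R$-fold products is at most $\sqrt R$ times the distance $d$ between their factors. By (3.2), the reconstruction error is at most

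$$\mathrm E\min\Big\{1,\ C\sqrt R\,\big(\varepsilon(M_n)+|\hat\beta-\beta|\big)\Big\}. \tag{3.3}$$

Let $\alpha_1=\beta_1-1$. By (2.4), outside an event of probability $CL^{-\alpha_1/2}$,

$$D(4m/L)\le L^{-\alpha_1/4}N^{-1/2}.$$

On $E_n$ we have $m/(3L)\le l\le2m/L$ for large $n$. For fixed $L$, condition (3.1) then makes $\sqrt N(\varepsilon(l)+1/l)$ tend to $0$. Now use (2.5), the inequality $\varepsilon(M_n)\le\varepsilon(l)$, and the bound $R\le CN$. They show that (3.3) is at most $CL^{-\alpha_1/4}+o(1)$, with $C$ independent of $L$. Since $L$ is arbitrary, $\delta_n\to0$.

For the converse, fix a zeta law $f_0\in\mathcal F$ and let $m=m_n(f_0)$. Let $p_1$ and $p_2$ be its masses on $I_1=(2m,3m]$ and $I_2=(3m,4m]$. For large $n$, we have $p_2\le p_1$ and $np_2\asymp m\log m$. For $0\le t\le t_n:=\varepsilon(\lfloor4m\rfloor)/2$, define

$$f_t=f_0\cdot\Big(1+t\,1_{I_2}-t\frac{p_2}{p_1}1_{I_1}\Big).$$

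For large $n$ these laws belong to $\mathcal F$, since $|\log(1\pm t)|\le2t$ for $t\le1/2$. They agree with $f_0$ up to $2m$. By (2.6) and Lemma 2.1, the output law of any reconstruction under $f_t$ is within $o(1)$ of its output law under $f_0$.

The true number $Z_n$ of observations in $I_2$, however, is binomial with parameters $n$ and $(1+t)p_2$. Put

$$\nu_n=t_n\sqrt{np_2}\asymp\varepsilon(\lfloor4m\rfloor)\sqrt{m\log m}.$$

Since $m_{n+1}-m_n\to0$, the sequence $\lfloor4m_n\rfloor$ takes every large integer value. So if (3.1) fails, there is a $\nu>0$ with $\nu_n\ge\nu$ along a subsequence. Take $t=\nu/\sqrt{np_2}$ there. Then $(Z_n-np_2)/\sqrt{np_2}$ converges in distribution to $\mathcal N(0,1)$ under $f_0$ and to $\mathcal N(\nu,1)$ under $f_t$. The two sample laws stay a positive distance apart, and the triangle inequality gives $\limsup\delta_n>0$.

If $\varepsilon(x)\sqrt{x\log x}\to\infty$, then $\nu_n\to\infty$. Fix $k$ and consider the disjoint events

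$$\left|\frac{Z_n}{np_2}-1-\frac{jt_n}{k}\right|<\frac{t_n}{2k},\qquad j=1,\dots,k.$$

By Chebyshev's inequality, the $j$th has probability $1-o(1)$ under $f_{jt_n/k}$. At least one of them has probability at most $1/k$ for the output under $f_0$. Hence $\delta_n\ge1-1/k-o(1)$ for every $k$. □

## 4. An Explicit Minimax Error for the Truncated Plot

From now on, $\varepsilon(x)=Ax^{-\rho}$ with $A,\rho>0$ fixed. Theorem 3.1 leaves open whether the information lost when $\rho\le1/2$ concerns $\beta$. We show that it does. Put

$$G(u,r)=\frac{e^u+(1+r)^{-1}}{u+r},\qquad \kappa(r)=\min_{u\ge0}G(u,r)\qquad(r>0),$$

and

$$\Delta_n(f)=A\rho\,\kappa\!\left(\frac{\rho}{\beta-1}\right)\left(\frac{\log n}{\beta cn}\right)^{\rho/\beta}.$$

For $r$ in a compact subset of $(0,\infty)$ the minimizers are bounded, so $\kappa$ is continuous.

**Theorem 4.1.** *Let $0<\rho\le1/2$.*

(a) *For every sequence of estimates $\hat\beta$ based on $\Pi_n$ and every $0<\gamma<1$,*

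$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}\ \Pr\big[|\hat\beta-\beta|>(1-\gamma)\Delta_n(f)\big]\ge\tfrac12.$$

(b) *There is an estimate $\hat\beta$, computed from $\Pi_n$, $n$, $\rho$, and $B$, such that for every $\gamma>0$,*

$$\sup_{f\in\mathcal F}\ \Pr\big[|\hat\beta-\beta|>(1+\gamma)\Delta_n(f)\big]\longrightarrow0.$$

**Remark 4.2.** (a) With the whole sample one may use $\check\beta(l)$ with $l=\lceil n^{1/(2\rho+\beta^\circ-1)}\rceil$. By (2.3)–(2.5), its error for $\rho\le1/2$ is $O_P(n^{-\rho/(2\rho+\beta-1)})$. Truncation therefore costs a power of $n$ when $\rho<1/2$, and a factor $(\log n)^{1/(2\beta)}$ when $\rho=1/2$.

(b) Differentiation shows that $\kappa(r)=(2+r)/(r+r^2)$ for $r\ge\sqrt2$. For $r<\sqrt2$ we have $\kappa(r)=e^u$, where $u>0$ solves $e^u(u+r-1)=1/(1+r)$.

(c) The proof matches a hardest pair of laws with an estimate, in the spirit of [Donoho and Liu 91]. The constants agree because sampling noise at the first empty cell is of smaller order than the hook.

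*Proof.* Write $r=\rho/\alpha$ and $\kappa=\kappa(r)$.

(a) Fix $0<\theta<1$ and a zeta law $f_0(x)=cx^{-\beta}$ with $\beta$ interior to $B$. For an integer $y\to\infty$, put

$$\tau=\theta Ay^{-\rho},\qquad b=\rho\kappa\tau.$$

Define $f_\pm=f_0$ on $\{1,\dots,y\}$, and

$$f_\pm(x)=f_0(x)\exp\big\{a_\pm\mp b\log(x/y)\pm\tau(y/x)^\rho\big\}\qquad(x>y), \tag{4.1}$$

where $a_\pm$ makes the total mass equal to $1$.

We first check that $f_\pm\in\mathcal F$. Let $V=\log(X/y)$ with $X\sim f_0^{(y)}$. Then $\Pr[V>v]\le Ce^{-\alpha v}$, and $V$ converges in distribution to an exponential variable of rate $\alpha$. Hence

$$a_\pm=-\log\mathrm E\exp\{\pm\tau(e^{-\rho V}-\rho\kappa V)\}=\pm\tau\Big(\kappa r-\frac1{1+r}\Big)+o(\tau).$$

Write $f_\pm(x)=c_\pm x^{-(\beta\pm b)}e^{h_\pm(x)}$ with $c_\pm=ce^{a_\pm}y^{\pm b}$. For $x>y$, we have $h_\pm(x)=\pm\theta Ax^{-\rho}$. For $x\le y$, set $u=\rho\log(y/x)\ge0$. Then, uniformly in $x$,

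$$h_\pm(x)=\mp\tau\Big(\kappa(u+r)-\frac1{1+r}\Big)+o(\tau).$$

The expression in parentheses exceeds $-1$, and it is at most $e^u$ by the definition of $\kappa$. Since $\tau e^u=\theta Ax^{-\rho}$, we get $|h_\pm(x)|\le(\theta+o(1))Ax^{-\rho}$. Thus $f_\pm\in\mathcal F$ for large $y$.

Now take $y=\lceil m_n(f_0)/\theta\rceil$. Then $b\sim\theta^{1+\rho}\Delta_n(f_0)$. Also $\Delta_n(f_\pm)\sim\Delta_n(f_0)$, because $b\log n\to0$ and $c_\pm\to c$.

The two events $\{|\hat\beta-(\beta\pm b)|<b\}$ are disjoint, so one of them has probability at most $1/2$ under $f_0$. By (2.6) and Lemma 2.1, it has probability at most $1/2+o(1)$ under the corresponding $f_\pm$. Choosing $\theta^{1+\rho}>1-\gamma$ proves (a).

(b) The estimate compares one narrow band of the plot with the number of discarded observations. Let $\hat u$ minimize $G(\cdot,\rho/(\beta^\circ-1))$ on $[0,\infty)$. It is bounded, and $G(\hat u,r)=\kappa+o_P(1)$ by (2.3). Put

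$$t=\hat u/\rho,\qquad \omega=(\log n)^{-1/4},\qquad x_1=\lceil M_ne^{-t-\omega}\rceil,\qquad x_2=\lceil M_ne^{-t}\rceil.$$

The function $\phi(a)=e^{at}(e^{a\omega}-1)$ is an increasing bijection of $(0,\infty)$. Define

$$Q=\frac{T_n(x_1)-T_n(x_2)}{T_n(M_n)},\qquad \hat\alpha=\phi^{-1}(Q),\qquad\hat\beta=1+\hat\alpha.$$

On $E_n$, comparison of sums with integrals gives

$$\bar F(x_1)-\bar F(x_2)=\frac c\alpha M_n^{-\alpha}\phi(\alpha)e^{h_1},\qquad |h_1|\le AM_n^{-\rho}e^{\hat u+\rho\omega}+O\Big(\frac1{\omega m}\Big).$$

Since $\sum_{x\ge M_n}x^{-\beta-\rho}\sim M_n^{-\alpha-\rho}/(\alpha+\rho)$, it also gives

$$\bar F(M_n)=\frac c\alpha M_n^{-\alpha}e^{h_2},\qquad |h_2|\le(1+o(1))\frac{AM_n^{-\rho}}{1+r}.$$

By (2.4), the relative difference between $Q$ and the ratio of these two probabilities is

$$O_P(N^{-1/2}/\omega)=O_P\big(m^{-1/2}(\log n)^{-1/4}\big)=o_P(m^{-\rho}).$$

The last step uses $\rho\le1/2$. With Lemma 2.1 we obtain

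$$|\log\phi(\hat\alpha)-\log\phi(\alpha)|\le(1+o_P(1))Am^{-\rho}\Big(e^{\hat u}+\frac1{1+r}\Big).$$

Finally, $(\log\phi)'(a)=t+\omega/(1-e^{-a\omega})\ge t+1/a$. This shows first that $\hat\alpha/\alpha=1+o_P(1)$. Since $t+1/\alpha=(\hat u+r)/\rho$, it then shows that

$$|\hat\beta-\beta|\le(1+o_P(1))A\rho\,m^{-\rho}G(\hat u,r)=(1+o_P(1))\Delta_n(f).\qquad\square$$

The construction (4.1) is valid for every $\rho>0$, and it carries the bound of Hall and Welsh over to $\mathcal F$. Take $y=\lceil n^{1/(2\rho+\alpha)}\rceil$. Then $d(f_+,f_-)^2\le C\tau^2y^{-\alpha}=O(1/n)$, so the total variation distance between the two sample laws stays away from $1$. Hence no estimate, even from the whole sample, has error $o_P(n^{-\rho/(2\rho+\beta-1)})$ uniformly on $\mathcal F$.

## 5. A Lower Bound for the Weighted Regression

Fix $0<\eta\le1$ and $K\ge0$. A *design* consists of a window $\{l,\dots,y\}$ of positive integers and positive weights $w$ on it. We call it *admissible* if

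$$y\ge(1+\eta)l\qquad\text{and}\qquad|\log w(x)-\log w(x')|\le K|\log x-\log x'|$$

for all $x,x'$ in the window. Constant weights qualify. So do the weights $1/(x^b-c')$ of Abramson and Berg, for $b>0$ and $0\le c'<1$ with $b/(1-c')\le K$.

For a function $Y$ on the window, the fitted slope is

$$\operatorname{sl}(Y)=\frac{\operatorname{cov}_w(\log x,Y)}{\operatorname{var}_w(\log x)},$$

where moments are taken with $w$ normalized to have sum $1$. When $y<M_n$, the regression estimate is $\hat\beta_w=-\operatorname{sl}(\log H_n)$.

**Theorem 5.1.** *Let $0<\rho<1$ and $\beta\in B$, and let $f(x)=cx^{-\beta}\exp(Ax^{-\rho})$, with $c$ the normalizing constant. Put*

$$x_n=\left(\frac{2A\rho^2cn}{\beta^2}\right)^{1/(\beta+\rho)},\qquad \mu_n=A\rho\Big(1+\frac\rho\beta\Big)x_n^{-\rho}.$$

*For every $\gamma>0$, with probability tending to $1$, all admissible designs with $y<M_n$ satisfy*

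$$\hat\beta_w-\beta\ge(1-\gamma)\mu_n.$$

*The unweighted design with $l=\lceil x_n\rceil$ and $y=\lceil(1+\eta)l\rceil$ satisfies $\hat\beta_w-\beta\le((1+\eta)^\beta+o_P(1))\mu_n$.*

**Remark 5.2.** The bound is simultaneous, so it covers admissible designs reached by eye or by iterative reweighting. Its order $n^{-\rho/(\beta+\rho)}$ exceeds both $(\log n/n)^{\rho/\beta}$ and $n^{-\rho/(2\rho+\beta-1)}$. Its constant is sharp as $\eta\to0$.

The reason is that the hook steepens the left part of the plot, while the concavity of the logarithm steepens the right part. We must show that no admissible design finds enough noise to cancel both effects. This takes two lemmas. Let $g(k)=\log\max(k,1)$.

**Lemma 5.3.** *If $H$ is binomial with $n$ trials and mean $\lambda\ge1$, then, with absolute constants,*

$$\mathrm E\,g(H)=\log\lambda-\frac1{2\lambda}+\frac1{2n}+O(\lambda^{-3/2}),\qquad \operatorname{var}g(H)\le\frac C\lambda.$$

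*Proof.* Let $Z=H/\lambda-1$. Then $\mathrm EZ=0$, $\mathrm EZ^2=1/\lambda-1/n$, and $\mathrm EZ^4\le4/\lambda^2$. Put $J=1[|Z|>1/2]$, so that $\mathrm EJ\le64/\lambda^2$. Use Taylor's formula when $J=0$, and the bounds $-\log\lambda\le g(H)-\log\lambda\le|Z|$ when $J=1$. This gives

$$\big|g(H)-\log\lambda-Z+Z^2/2\big|\le C|Z|^3+J\log\lambda,\qquad |g(H)-\log\lambda|\le2|Z|+J\log\lambda.$$

Take expectations in the first inequality and second moments in the other. □

**Lemma 5.4.** *Let $s$ be a positive function on $[1,\infty)$ with $|\log s(x)-\log s(x')|\le\beta|\log x-\log x'|$, and let $S'(x)=s(x)/x$. Suppose that a design is admissible and that*

$$\Big|\sum_{x=i}^je(x)\Big|\le\sigma\,i\,s(i)\qquad\text{whenever }l\le i\le j\le\min(4i,y). \tag{5.1}$$

*Then $|\operatorname{sl}(e)|\le C\sigma\operatorname{sl}(S)$, where $C$ depends only on $\eta$, $K$, and $\beta$.*

*Proof.* Normalize $w$, and let $z(x)$ be $\log x$ minus its $w$-mean. Cut the window at $2l,4l,\dots$, and merge the last piece with its predecessor if it has one. Each resulting block $\{i,\dots,j\}$ has $j\le4i$ and contains at least $\eta i$ points.

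On such a block, each of $w$, $s$, and $1+|z|$ varies by a bounded factor. The supremum of $|wz|$ and the total variation of $wz$ there are at most $Cw(i)(1+|z(i)|)$. Summation by parts on each block, together with (5.1), gives

$$|\operatorname{cov}_w(\log x,e)|\le C\sigma\sum_xw(x)(1+|z(x)|)s(x). \tag{5.2}$$

We next show that the weights cannot concentrate near one point. Let $\eta'=\frac14\log(1+\eta)$, and fix $x$ in the window. Some endpoint of the window is at logarithmic distance at least $2\eta'$ from $x$. On that side, the window has at least $x/C$ points at logarithmic distance between $\eta'$ and $2\eta'+\log2$ from $x$. (For bounded $x$, the first point at distance at least $\eta'$ suffices.) At most $Cx$ points are closer than $\eta'$, and the points of both sets have weights comparable to $w(x)$. Hence the points at distance at least $\eta'$ carry total weight at least $1/C$.

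Let $\psi(t)=\min(t^2,|t|)$. We have just shown that $\sum_{x'}w(x')\psi(\log x-\log x')\ge1/C$. Since $\psi(t)\ge|t|-1$, this sum is also at least $|z(x)|-1$. It is therefore at least $(1+|z(x)|)/C$.

The assumption on $s$ implies

$$(\log x-\log x')(S(x)-S(x'))\ge e^{-\beta}s(x)\psi(\log x-\log x').$$

Multiplying by $w(x)w(x')$ and summing, we find

$$2\operatorname{cov}_w(\log x,S)\ge C^{-1}\sum_xw(x)(1+|z(x)|)s(x).$$

Comparison with (5.2) proves the lemma. □

We also use two published facts. Multinomial counts are negatively associated, and they remain so when a nondecreasing function is applied to each; in particular, the resulting covariances are nonpositive [Joag-Dev and Proschan 83]. Centered, negatively associated variables with finite variances satisfy

$$\mathrm E\max_k\Big(\sum_{i\le k}\xi_i\Big)^2\le C\sum_i\mathrm E\,\xi_i^2 \tag{5.3}$$

with an absolute constant [Shao 00].

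*Proof of Theorem 5.1.* Take

$$S(x)=-Ax^{-\rho}+\frac{x^\beta}{2cn},\qquad s(x)=xS'(x)=A\rho x^{-\rho}+\frac{\beta x^\beta}{2cn}.$$

The function $s$ satisfies the hypothesis of Lemma 5.4, and its minimum is $s(x_n)=\mu_n$. By Lemma 2.1 we need only consider windows inside $[1,2m]$. By (2.1), $\lambda_x\ge(\log n)/C$ for $x\le4m$.

Put $\xi_x=g(H_n(x))-\mathrm E\,g(H_n(x))$. Lemma 5.3 gives

$$g(H_n(x))=\log(cn)+\frac1{2n}-\beta\log x-S(x)+e(x),$$

where, uniformly for $x\le2m$,

$$|e(x)-\xi_x|\le C\big(x^{-\rho}\lambda_x^{-1}+\lambda_x^{-3/2}\big)\le C(\log n)^{-1/2}s(x). \tag{5.4}$$

For each power of two $x\le2m$, let $\Xi_x=\max_{x\le k<2x}|\xi_x+\dots+\xi_k|$. By (5.3) and Lemma 5.3,

$$\mathrm E\left(\frac{\Xi_x}{xs(x)}\right)^2\le\frac{C}{x\lambda_xs(x)^2}\le C\min\left\{\frac{x^{2\rho+\beta-1}}n,\ \frac n{x^{\beta+1}}\right\}.$$

Sum over these $x$, using the first bound for $x\le x_n$ and the second for $x>x_n$. Both series are geometric, and $n\asymp x_n^{\beta+\rho}$. The total is therefore $O(x_n^{\rho-1})$, which tends to $0$ because $\rho<1$. Thus $\max_x\Xi_x/(xs(x))=o_P(1)$.

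An interval $[i,4i]$ meets at most three dyadic blocks. Together with (5.4), this shows that (5.1) holds throughout $[1,2m]$ with a single $\sigma=o_P(1)$. Since $g(H_n(x))=\log H_n(x)$ for $x<M_n$, Lemma 5.4 yields

$$\hat\beta_w-\beta=\operatorname{sl}(S)-\operatorname{sl}(e)=(1+o_P(1))\operatorname{sl}(S),$$

uniformly over admissible designs with $y<M_n$.

A least-squares slope is a convex combination of chord slopes. So $\operatorname{sl}(S)$ lies between the minimum and the maximum of $s$ on $[l,y]$, and in particular it is at least $\mu_n$. For the last design in the theorem, $y=o(m)$ and the maximum is at most $((1+\eta)^\beta+o(1))\mu_n$. □

## 6. Attainment of the Rates and a Consequence for the Zeta Law

The loss of rate caused by the logarithm can be repaired. Let $\operatorname{har}(k)=1+\frac12+\dots+\frac1k$, with $\operatorname{har}(0)=0$. The use of this function in place of the logarithm of a count is known from entropy estimation [Grassberger 03].

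**Proposition 6.1.** *Let $\rho>0$. In each case below there is a window $\{l,\dots,2l\}$, computed from $M_n$, $n$, $\rho$, and $B$, that lies below $M_n$ with probability tending to $1$ and on which unweighted regression has the stated error, uniformly on $\mathcal F$:*

$$-\operatorname{sl}(\log H_n)-\beta=O_P\big(n^{-\rho/(2\rho+\beta-1)}+n^{-\rho/(\rho+\beta)}\big),$$

$$-\operatorname{sl}(\operatorname{har}H_n)-\beta=O_P\big(n^{-\rho/(2\rho+\beta-1)}+(\log n/n)^{\rho/\beta}\big).$$

*Proof.* Let $H$ be binomial with parameters $n,p$ and mean $\lambda\ge1$. From $\operatorname{har}(k)=\int_0^1(1-t^k)(1-t)^{-1}dt$ we get

$$\mathrm E\operatorname{har}(H)=\int_0^p\frac{1-(1-t)^n}t\,dt=\operatorname{har}(n)+\log p+\int_p^1\frac{(1-t)^n}t\,dt.$$

The last integral lies between $0$ and $e^{-\lambda}/\lambda$. Further, $\operatorname{har}(k)-g(k)$ is a constant plus $O(1/(k+1))$, and $\mathrm E(H+1)^{-2}\le2/\lambda^2$. So $\operatorname{var}\operatorname{har}(H)\le C/\lambda$ by Lemma 5.3.

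First let $l$ be deterministic, with $2l\le0.7m$. Then $\operatorname{sl}(Y)=\sum v(x)Y(x)$ with $|v(x)|\le C/l$. Split the sum according to the sign of $v$, and use the nonpositive covariances within each part. For either $g$ or $\operatorname{har}$, this bounds the variance of the slope by $C/(l\lambda_l)\le Cl^\alpha/n$.

The hook contributes a bias $O(l^{-\rho})$. The function $g$ adds a bias $O(l^\beta/n)$. By (2.2), the function $\operatorname{har}$ adds only $O(n^{-1/\beta}/\lambda_l)=O(1/(l\lambda_l))$, which is dominated by the bound on the standard deviation. The error is therefore $O_P(l^{-\rho})$ if we take, respectively,

$$l\asymp\min\{n^{1/(2\rho+\beta-1)},\,n^{1/(\rho+\beta)}\}\qquad\text{or}\qquad l\asymp\min\{n^{1/(2\rho+\beta-1)},\,m\}.$$

To choose $l$ from the data, replace $\beta$ by $\beta^\circ$ and $m$ by $M_n/3$, and round down to a power of two. By (2.3) and Lemma 2.1, with probability tending to $1$ the result is one of a bounded number of deterministic values, each of the required order and each with $2l\le0.7m$. A union bound completes the proof. □

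The bias of the logarithm matters even without a hook.

**Proposition 6.2.** *Let $f$ be a fixed zeta law, and let $y_n\to\infty$ be deterministic with $y_n\le m/2$. Regress $\log H_n$ on $\log x$ over $\{1,\dots,y_n\}$ with the weights $w(x)=1/(x^\beta-c)$, evaluated at the true parameters. Then*

$$\hat\beta_w-\beta=(1+o(1))\frac{y_n\log y_n}{2cWn}+O_P(n^{-1/2}),\qquad W=\min_a\sum_{x\ge1}w(x)(\log x-a)^2.$$

*Proof.* By Lemma 2.1 we may replace $\log$ by $g$. The slope has coefficients $v(x)=w(x)(\log x-a_n)/W_n$, where $a_n$ converges and $W_n\to W$. Splitting by sign as above bounds its variance by

$$C\sum_xv(x)^2/\lambda_x\le\frac Cn\sum_xx^{-\beta}\log^2(2x)=O(1/n).$$

By Lemma 5.3, the bias of the estimate is

$$\sum_{x\le y_n}v(x)\frac{x^\beta}{2cn}\Big(1+O\big((\log n)^{-1/2}\big)\Big).$$

Since $w(x)x^\beta\to1$, this is asymptotic to $y_n\log y_n/(2cWn)$. □

In this setting, then, the slope is $\sqrt n$-consistent exactly when $y_n\log y_n=O(\sqrt n)$. That is automatic for $\beta>2$. For every $\beta\le2$ it fails at $y_n=\lfloor m/2\rfloor$, although this sequence satisfies the growth condition of Abramson and Berg.

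We collect the rates for $\varepsilon(x)=Ax^{-\rho}$ below. Each is attained in the sense of $O_P$ uniformly on $\mathcal F$, and none can be improved to $o_P$ uniformly.

| Method | $0<\rho\le1/2$ | $1/2<\rho<1$ | $\rho\ge1$ |
|---|---|---|---|
| Any use of the sample | $n^{-\rho/(2\rho+\beta-1)}$ | $n^{-\rho/(2\rho+\beta-1)}$ | $n^{-\rho/(2\rho+\beta-1)}$ |
| Any use of the truncated plot | $(\log n/n)^{\rho/\beta}$ | $n^{-\rho/(2\rho+\beta-1)}$ | $n^{-\rho/(2\rho+\beta-1)}$ |
| Admissible regression on its log counts | $n^{-\rho/(\rho+\beta)}$ | $n^{-\rho/(\rho+\beta)}$ | $n^{-\rho/(2\rho+\beta-1)}$ |

## References

[Abramson and Berg 09] I. Abramson and A. Berg. "An Occupancy Problem Arising in Power Law Fitting." *Internet Mathematics* 6:1 (2009), 19–28.

[Bauke 07] H. Bauke. "Parameter Estimation for Power-Law Distributions by Maximum Likelihood Methods." *Eur. Phys. J. B* 58 (2007), 167–173.

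[Bertail et al. 24] P. Bertail, S. Clémençon, and C. Fernández. "Tail Index Estimation for Discrete Heavy-Tailed Distributions." arXiv:2407.05281, 2024.

[Chakrabarty and Samorodnitsky 12] A. Chakrabarty and G. Samorodnitsky. "Understanding Heavy Tails in a Bounded World or, Is a Truncated Heavy Tail Heavy or Not?" *Stochastic Models* 28 (2012), 109–143.

[Clauset et al. 09] A. Clauset, C. R. Shalizi, and M. E. J. Newman. "Power-Law Distributions in Empirical Data." *SIAM Review* 51:4 (2009), 661–703.

[Donoho and Liu 91] D. L. Donoho and R. C. Liu. "Geometrizing Rates of Convergence, II." *Ann. Statist.* 19 (1991), 633–667.

[Drees 01] H. Drees. "Minimax Risk Bounds in Extreme Value Theory." *Ann. Statist.* 29 (2001), 266–294.

[Goldstein et al. 04] M. L. Goldstein, S. A. Morris, and G. G. Yen. "Problems with Fitting to the Power-Law Distribution." *Eur. Phys. J. B* 41 (2004), 255–258.

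[Grassberger 03] P. Grassberger. "Entropy Estimates from Insufficient Samplings." arXiv:physics/0307138, 2003.

[Hall and Welsh 84] P. Hall and A. H. Welsh. "Best Attainable Rates of Convergence for Estimates of Parameters of Regular Variation." *Ann. Statist.* 12 (1984), 1079–1084.

[Joag-Dev and Proschan 83] K. Joag-Dev and F. Proschan. "Negative Association of Random Variables with Applications." *Ann. Statist.* 11 (1983), 286–295.

[Krapivsky and Redner 13] P. L. Krapivsky and S. Redner. "Distinct Degrees and Their Distribution in Complex Networks." arXiv:1304.1951, 2013.

[Le Cam 64] L. Le Cam. "Sufficiency and Approximate Sufficiency." *Ann. Math. Statist.* 35 (1964), 1419–1455.

[Novak 14] S. Y. Novak. "Lower Bounds to the Accuracy of Inference on Heavy Tails." *Bernoulli* 20:2 (2014), 979–989.

[Reiss 89] R.-D. Reiss. *Approximate Distributions of Order Statistics.* New York: Springer, 1989.

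[Shao 00] Q.-M. Shao. "A Comparison Theorem on Moment Inequalities between Negatively Associated and Independent Random Variables." *J. Theoret. Probab.* 13 (2000), 343–356.
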